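# A parabolic CFL barrier for basis-update & Galerkin integrators with explicit bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent high-order basis-update & Galerkin (BUG) integrators generate their bases from $s$ explicit stages and treat only a small coefficient equation implicitly. For diffusion problems they can be stable at every step size $h$, and an error bound for the stiff regime was left open. We show that no bound uniform in the stiffness holds without a parabolic CFL condition. Consider a homogeneous diffusion equation with operator norm of size $\Lambda$ and smooth, generic initial data whose rank equals the approximation rank $r$. Let $h$ decay at least like a power of $1/\Lambda$. If $h\Lambda\ge 6.2\,rs^2$, then the error of every dissipative integrator with an explicit basis stays bounded away from zero under mesh refinement. We prove this for spectra without large gaps under random rounding errors of arbitrarily small algebraic size, and for nonnegative rank-one data on large periodic domains in exact arithmetic. Conversely, for smooth solutions of semilinear problems, block Krylov bases of degree $s\ge p$ with an exact Galerkin step satisfy a robust error bound of order $p$ when $h\Lambda\le c_ps^2$. The barrier is therefore sharp in $\Lambda$ and $s$.

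## 1 Introduction

Dynamical low-rank approximation [18] replaces the solution of a large matrix differential equation by a factorization $USV^\top$ of small rank $r$, where $U$ and $V$ have orthonormal columns. Many equations to which it is applied are stiff. We consider the model class

$$
\dot A(t)=F(t,A(t)):=-\mathcal LA(t)+G(t,A(t)),\qquad \mathcal LZ=D_1Z+ZD_2,\qquad 0\le t\le T. \tag{1}
$$

Here $A(t)\in\mathbb R^{m\times n}$, the matrices $D_1,D_2$ are symmetric positive semidefinite, and $\Lambda:=\|D_1\|_2\ge\|D_2\|_2$. For a discretized heat equation, $\Lambda\sim\Delta x^{-2}$.

BUG integrators [6, 7, 8] first compute new bases and then solve a Galerkin equation for the coefficients. Their error bounds do not depend on small singular values. Higher orders have been obtained from explicit Runge–Kutta methods in [17, 20, 25], with constants that depend on the Lipschitz constant of $F$. Bounds independent of $\Lambda$ are known for splitting methods [21, 23], projected exponential methods [5] and implicit step-and-truncate methods [15]. These methods rely on exponentials of, or linear solves with, the large operators.

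Hauck, Kusch and Schotthöfer [13] proposed a cheaper route. They use an explicit $s$-stage method only to construct the bases, and apply an implicit or exponential method to the small Galerkin equation. They report good results for a stiff heat equation and leave an error bound for that regime open. The underlying question is how much stiffness a Galerkin step can absorb.

Classical arguments do not settle this. A consistent explicit Runge–Kutta method requires $h\Lambda\le2s^2$ [12, Section IV.2], and general linear methods obey related restrictions [16, 19]. These are stability barriers for linear methods, whereas the integrators in question are nonlinear and stable. A domain-of-dependence argument only restricts $h$ to the scale $s\Delta x$. Poor performance on stiff problems is known for particular nonlinear explicit schemes [24], and Krylov methods of fixed dimension are used together with step size control [3, 4]. We are not aware of a convergence barrier for the whole class. The failure proved below also differs from failures of BUG integrators caused by the tangent-space projection [2], since our vector field is exactly tangent.

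The main contributions are the following.

(i) We prove that dissipative integrators with explicit bases do not converge when $h\Lambda\ge6.2\,rs^2$. The result concerns $G=0$, generic smooth data of rank $r$, and $h\le\Lambda^{-\alpha}$ for some $\alpha>0$. It holds under tiny random rounding errors if the spectrum has no large gaps, and without rounding errors for nonnegative rank-one data on large domains. The basis may be selected by any adaptive rule.

(ii) In the same setting, without dissipativity, the error is still at least of size $h$. Hence no order above one is possible.

(iii) For dissipative integrators of rank one, we identify the failure: as $h\Lambda\to\infty$, the basis stays at its initial value on a fixed time interval.

(iv) For smooth solutions of (1), we prove a robust bound of order $p\le s$ with constants independent of $\Lambda$, provided $h\Lambda\le c_ps^2$. Here the bases span block Krylov spaces and the Galerkin equation is solved exactly.

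Section 2 defines the class of integrators, and Section 3 states the results. Sections 4 and 5 prove the barrier and the error bound. Section 6 concludes.

Throughout, $\|\cdot\|$ is the Frobenius norm, $t_k=kh$, and $[\![\cdot]\!]_r$ is a truncated singular value decomposition of rank at most $r$. For $Y=USV^\top$ we write $P(Y)Z=UU^\top Z(I-VV^\top)+ZVV^\top$. We also set

$$
\mathcal K_s(D,Z)=\operatorname{range}[Z,DZ,\dots,D^sZ],\qquad \mathcal E(Z)=\tfrac12\langle\mathcal LZ,Z\rangle .
$$

## 2 BUG integrators with explicit bases

Let $Y_k=U_kS_kV_k^\top$. The augmented BUG-$p$ integrator of [13] computes the projected Runge–Kutta stages

$$
Y_{(\ell)}=U_{(\ell)}S_{(\ell)}V_{(\ell)}^\top=\Big[\!\!\Big[Y_k+h\sum_{j<\ell}a_{\ell j}P(Y_{(j)})F_{(j)}\Big]\!\!\Big]_r,\qquad F_{(\ell)}=F(t_k+c_\ell h,Y_{(\ell)}),
$$

and the bases

$$
\begin{aligned}
\overline U&=\operatorname{orth}[U_k,F_{(1)}V_{(1)},\dots,F_{(s)}V_{(s)}],\\
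\overline V&=\operatorname{orth}[V_k,F_{(1)}^\top U_{(1)},\dots,F_{(s)}^\top U_{(s)}].
\end{aligned}\tag{2}
$$

It then solves the $S$-step

$$
\dot{\overline S}(t)=\overline U^\top F(t,\overline U\,\overline S(t)\overline V^\top)\overline V,\qquad \overline S(t_k)=\overline U^\top Y_k\overline V, \tag{3}
$$

and truncates $\widehat Y_{k+1}=\overline U\,\overline S(t_{k+1})\overline V^\top$. The barrier uses only two features of this construction.

**Definition 1.** Let $G=0$. An *explicit-basis integrator of degree $s$ and rank $r$* is a measurable rule that computes $\widehat Y_{k+1}$ from the problem data and $Y_0,\dots,Y_k$, followed by truncation to rank $r$, such that E1 holds whenever $Y_k$ has rank $r$. It is *dissipative* if E2 then holds as well.

- **E1.** $\operatorname{range}\widehat Y_{k+1}\subset\mathcal K_s(D_1,Y_k)$.
- **E2.** $\mathcal E(\widehat Y_{k+1})+h^{-1}\|\widehat Y_{k+1}-Y_k\|^2\le\mathcal E(Y_k)$.

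**Lemma 1.** *For $G=0$, the integrator (2)–(3) satisfies E1. It satisfies E2 if (3) is solved exactly, or by one step of a Runge–Kutta method whose stability function obeys*

$$
\frac{2-z}{2+z}\le R(-z)\le1\qquad(z\ge0). \tag{4}
$$

*Proof.* The columns of $F_{(\ell)}V_{(\ell)}$ lie in $\mathcal K_1(D_1,U_{(\ell)})$. The basis $U_{(\ell+1)}$ is taken from the span of $U_k,F_{(1)}V_{(1)},\dots,F_{(\ell)}V_{(\ell)}$, see [13, Lemma 1]. Induction on $\ell$ gives E1.

Let $\mathcal T$ be the compression of $\mathcal L$ to the Galerkin space. This space contains $Y_k$, and $\widehat Y_{k+1}=R(-h\mathcal T)Y_k$, with $R=\exp$ for the exact $S$-step. In an eigenbasis of $h\mathcal T$, property E2 follows from
$$(1-R(-z))^2\le\tfrac z2\big(1-R(-z)^2\big).$$
This is implied by (4), which also holds for the exponential. ∎

Condition (4) holds for the implicit Euler and midpoint rules and for the two-stage Gauss and Radau IIA methods. The same proof covers the low-storage basis of the stiff experiment in [13], with $s=10$.

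For $n=r=1$ and $D_2=0$, Definition 1 describes methods for ordinary systems $\dot u=-D_1u$. The Lanczos approximation of the exponential with fixed dimension $s+1$ [10] is then a dissipative explicit-basis integrator. So is the implicit Euler method with $s$ conjugate gradient iterations started from $Y_k$, where E2 follows from the orthogonality of the residual to the increment.

We allow for rounding errors by setting

$$
\widetilde Y_{k+1}=[\![\widehat Y_{k+1}]\!]_r,\qquad Y_{k+1}=\widetilde Y_{k+1}+\delta\,\Xi_kV_{k+1}^\top . \tag{5}
$$

Here $V_{k+1}\in\mathbb R^{n\times r}$ is the right basis returned by the truncation, the $\Xi_k\in\mathbb R^{m\times r}$ are independent standard Gaussian matrices, and $\delta\ge0$.

## 3 The step size threshold

### 3.1 The barrier

**Assumptions 1.** Let $G=0$ and $\Lambda\ge1$. The integers $r,s\ge1$ and the positive constants $T,B,\kappa,\lambda_*,\alpha,\gamma$ are fixed independently of the mesh.

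- **A1.** The initial value $Y_0=A(0)=U_0S_0V_0^\top$ has rank $r$, and $\|\mathcal L^jY_0\|\le B$ for $j=0,1,2$. Let $\Pi$ be the spectral projector of $D_1$ for $[0,\lambda_*]$, and let
$$H(K)=[\Pi K,\ D_1\Pi K,\ \dots,\ D_1^s\Pi K].$$
The matrix $H(Y_0V_0)$ has full column rank, with smallest singular value at least $\kappa$.
- **A2.** $h\le\Lambda^{-\alpha}$.
- **A3.** One of the following holds.
  - (a) *Rounding errors.* Every subinterval of $[0,\Lambda]$ of length $\Lambda^{1-\alpha}$ contains an eigenvalue of $D_1$, and $\Lambda^{-\gamma}\le\delta\le\Lambda^{-4}m^{-1/2}$.
  - (b) *Exact arithmetic.* We have $\delta=0$ and $r=1$, and $D_1$ is the periodic difference matrix with stencil $\Delta x^{-2}(-1,2,-1)$. The vector $U_0$ is nonnegative and supported on at most $B/\Delta x$ consecutive points. The size $m$ is even and exceeds $B/\Delta x+2sT/h$.

Finite differences on a fixed torus satisfy the spectral condition in A3(a) for every $\alpha<1/2$ on fine grids. The exponent $\gamma$ may be arbitrarily large.

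On the torus, A1 holds on fine grids for the $L^2$-scaled samples of a smooth function $\sum_{i\le r}f_i(x_1)g_i(x_2)$ of rank $r$, provided the functions $f_i^{(2j)}$, $i\le r$, $0\le j\le s$, are linearly independent. Indeed, their independence is witnessed by finitely many Fourier modes, and these converge under refinement. This is the sense in which the data are generic.

Case A3(b) describes compactly supported data on a domain so large that the computation never wraps around. For a fixed smooth profile and domain length tending to infinity, A1 holds because the Gram matrix of $H(Y_0V_0)$ converges to a moment matrix of a measure with infinite support.

**Theorem 1 (CFL barrier).** *There are $c,C,\Lambda_0>0$, depending only on the constants in Assumptions 1, with the following property. Let these assumptions hold with $\Lambda\ge\Lambda_0$ and*

$$
h\Lambda\ge6.2\,rs^2. \tag{6}
$$

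*Then every explicit-basis integrator of degree $s$ and rank $r$ satisfies, with probability at least $1-C/\Lambda$,*

$$
\max_{t_k\le T}\|Y_k-A(t_k)\|\ \ge\ \begin{cases}c&\text{if it is dissipative,}\\ c\,h&\text{in general.}\end{cases}
$$

*In case A3(b) the statement is deterministic.*

For $G=0$ the normal component of $F$ vanishes and the exact solution has rank $r$. An exact $S$-step also preserves the rank, so there is no truncation error. Theorem 1 therefore shows that the error bound of [13, Theorem 1] for the augmented integrator has no extension that is uniform in the stiffness.

**Theorem 2 (Freezing of the basis).** *Let Assumptions 1 hold with $r=1$. There is $t_*\in(0,T]$, depending only on the constants therein, such that for every $\eta>0$ there is $\Lambda_1$ with the following property. If $h\Lambda\ge\Lambda_1$, then every dissipative explicit-basis integrator of degree $s$ satisfies*

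$$
\max_{t_k\le t_*}\|U_kU_k^\top-U_0U_0^\top\|\le\eta
$$

*with probability at least $1-C/\Lambda$, and deterministically in case A3(b).*

### 3.2 Robust error bound

We now allow $G\ne0$. Fix $1\le p\le s$ and write $G_j=G(t_j,Y_j)$. We require

$$
\begin{aligned}
\operatorname{range}\overline U&\supset\mathcal K_s(D_1,[U_j,G_jV_j]),\\
\operatorname{range}\overline V&\supset\mathcal K_s(D_2,[V_j,G_j^\top U_j]),
\end{aligned}\qquad j=k-p+1,\dots,k. \tag{7}
$$

The recursion starts at $k_0=p-1$. If $G=0$, we require (7) only for $j=k$ and start at $k_0=0$. Such bases are built without linear solves and without knowledge of $\Lambda$.

**Assumptions 2.** Let $g(t)=G(t,A(t))$.

- **B1.** $G$ is continuous, and Lipschitz continuous in its second argument with constant $L$.
- **B2.** $\|G_j-P(Y_j)G_j\|\le\varepsilon$ at all computed values.
- **B3.** $\|\mathcal L^{p+1}A(t)\|$, $\|\mathcal L^pg(t)\|$ and $\|g^{(p)}(t)\|$ are at most $B$ on $[0,T]$.
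- **B4.** $\|Y_j-A(t_j)\|\le\delta_0$ for $j\le k_0$. Truncation and rounding together satisfy $\|Y_{k+1}-\widehat Y_{k+1}\|\le\vartheta$.

**Theorem 3 (Robust error bound).** *Let Assumptions 2 and (7) hold, and let (3) be solved exactly. If $hL\le\frac12$ and*

$$
h\Lambda\le\frac1{16}\Big\lfloor\frac{s+1}{p+1}\Big\rfloor^2, \tag{8}
$$

*then*

$$
\|Y_k-A(t_k)\|\le C\,(\delta_0+h^p+\varepsilon+k\vartheta),\qquad t_k\le T.
$$

*The constant depends only on $p,L,B,T$. In particular, it is independent of $\Lambda$, $s$, the ranks and the singular values.*

For $G=0$, the integrator with bases spanning $\mathcal K_s(D_1,U_k)$ and $\mathcal K_s(D_2,V_k)$ and an exact $S$-step falls under both Theorem 1 and Theorem 3. Refine the mesh under Assumptions 1 with $h\Lambda$ fixed. Taking $p=1$, we find that this integrator

$$
\text{converges if }h\Lambda\le s^2/64,\qquad\text{and does not converge if }h\Lambda\ge6.2\,rs^2 .
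$$

In case A3(a), convergence is meant in probability. By a dimension count, the bases (2) span these Krylov spaces whenever their $(s+1)r$ generating columns are linearly independent. In that case the stability region of the underlying Runge–Kutta method plays no role.

**Remark 1.** For the integrator (2)–(3) with exact $S$-step, the factor $r$ is absent in the worst case. Take $n=r$ and $D_2=0$. Let the columns of $Y_0$ be translates of a vector satisfying A1 and A3(b), with supports more than $2sT/h+2$ points apart. The stages are then scalar polynomials in $D_1$ applied to $Y_k$, so the basis and the Galerkin equation decouple over the columns. Theorem 1 with rank one applies to each column as soon as $h\Lambda\ge6.2\,s^2$.

## 4 Proof of the CFL barrier

By E1, one step multiplies every eigencomponent of the solution by a matrix polynomial. We show that a step which moves the smooth components correctly must amplify the spectrum on a suitable geometric average. Rounding errors, or the initial data in case A3(b), then limit the fraction of such steps. Finally, dissipativity prevents a few steps from doing the work of many.

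The effect resembles the slow zigzag regime of steepest descent studied by Akaike [1] and Forsythe [9], but our argument does not use their monotonicity properties.

For $X\in\mathbb R^{m\times r}$ and $q(\lambda)=\sum_j\lambda^jC_j$ with $C_j\in\mathbb R^{r\times r}$, write

$$
X\diamond q=\sum_jD_1^jXC_j .
$$

In an orthonormal eigenbasis of $D_1$, this operation multiplies row $i$ of $X$ from the right by $q(\lambda_i)$. In particular, $(X\diamond q)\diamond\tilde q=X\diamond(q\tilde q)$.

### 4.1 A logarithmic Markov inequality

For $y>0$, define $\rho\in(0,1)$ by $y=\Lambda(1-\rho)^2/(4\rho)$. Put $\lambda(\theta)=\Lambda\sin^2(\theta/2)$ and

$$
d\omega(\theta)=\frac{1-\rho^2}{|1-\rho e^{i\theta}|^2}\,\frac{d\theta}{2\pi},\qquad -\pi\le\theta\le\pi .
$$

This is a probability measure. Functions of $\lambda$ are integrated against it through $\lambda=\lambda(\theta)$. The following estimate is a harmonic-measure argument of Bernstein–Walsh type.

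**Lemma 2.** *Let $\phi$ be a scalar polynomial of degree at most $d$ with $\phi(0)\ne0$. Let $x(\phi)=\sum_\zeta|\zeta|^{-1}$, summed over its complex zeros with multiplicity. Then $x(\phi)\ge|\phi'(0)/\phi(0)|$ and*

$$
\int\log|\phi|\,d\omega\ \ge\ \log|\phi(0)|+\log\big(1+y\,x(\phi)\big)-2d\sqrt{y/\Lambda}.
$$

*Proof.* The first claim follows from $\phi'(0)/\phi(0)=-\sum\zeta^{-1}$.

Write a zero as $\zeta=\frac\Lambda4(2-w-w^{-1})$ with $0<|w|\le1$ and $w\neq1$. With $z=e^{i\theta}$ we have

$$
1-\frac{\lambda(\theta)}\zeta=\frac{(1-wz)(1-w/z)}{(1-w)^2},\qquad|\zeta|=\frac{\Lambda|1-w|^2}{4|w|}.
$$

Moreover,
$$|1-w\rho|^2-\rho|1-w|^2=(1-\rho)(1-\rho|w|^2)\ge(1-\rho)^2|w|.$$
The Poisson formula and the evenness of $\omega$ thus give

$$
\int\log\Big|1-\frac\lambda\zeta\Big|\,d\omega=\log\frac{|1-w\rho|^2}{|1-w|^2}\ge\log\rho+\log\Big(1+\frac y{|\zeta|}\Big).
$$

Sum over the zeros. Then use $\prod(1+y/|\zeta|)\ge1+y\,x(\phi)$ and $\log(1/\rho)\le(1-\rho)/\sqrt\rho=2\sqrt{y/\Lambda}$. ∎

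### 4.2 Bounded trajectories have bounded amplification

An adaptive method might try to cancel the rounding errors that it amplifies. The next lemma shows that it has too few parameters to do so.

**Lemma 3.** *Assume A3(a) and $h\Lambda\ge1$, and let $M=\lceil\log^2\Lambda\rceil$. For large $\Lambda$, the following holds with probability at least $1-1/\Lambda$.*

*Let $1\le k\le T/h-M$. Let $q_k,\dots,q_{k+M-1}$ be any matrix polynomials of degree at most $s$ whose coefficients have entries of modulus at most $\Lambda$. Suppose that $X_j:=Y_jV_j$ satisfies*

$$
X_{j+1}=X_j\diamond q_j+\delta\,\Xi_j\quad(k\le j<k+M),\qquad\|X_j\|\le\Lambda\quad(k\le j\le k+M).
$$

*Then $Q=q_k\cdots q_{k+M-1}$ satisfies $\max_{[0,\Lambda]}\|Q\|_2\le\Lambda^{\gamma+2}$.*

*Proof.* The proof has three parts.

(a) *Reduction to a finite set.* Put $b=\Lambda^{s+2}$. Round all coefficient entries towards zero to multiples of $b^{-2M}$, and call the resulting polynomials $\hat q_j$ and their product $\widehat Q$. For large $\Lambda$ we have, on $[0,\Lambda]$,
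$$\|q_j\|_2,\ \|\hat q_j\|_2\le b,\qquad\|q_j-\hat q_j\|_2\le b^{1-2M}/\Lambda .$$
Define $\widehat X_k=X_k$ and $\widehat X_{j+1}=\widehat X_j\diamond\hat q_j+\delta\,\Xi_j$. By telescoping, both $\max\|Q-\widehat Q\|_2$ and $\|X_{k+M}-\widehat X_{k+M}\|$ are at most $Mb^{-M}\le1$.

Let $\beta=4\Lambda/\delta\le4\Lambda^{\gamma+1}$. If the conclusion fails, then for some $k$ and some rounded sequence,

$$
\max_{[0,\Lambda]}\|\widehat Q\|_2\ge2\beta\qquad\text{and}\qquad\|\widehat X_{k+M}\|\le2\Lambda . \tag{9}
$$

There are at most $T\Lambda$ values of $k$. The number of rounded sequences is at most
$$(2\Lambda b^{2M}+1)^{(s+1)r^2M}=\exp(O(\log^5\Lambda)).$$

(b) *Many eigenvalues are amplified.* Fix $k$ and a deterministic rounded sequence that satisfies the first inequality in (9). Choose unit vectors $u,v$ such that $\phi=u^\top\widehat Qv$ has $\max|\phi|=\max\|\widehat Q\|_2$. Markov's inequality for polynomials gives
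$$\max_{[0,\Lambda]}|\phi'|\le\frac{2(sM)^2}\Lambda\max_{[0,\Lambda]}|\phi| .$$
Hence $\|\widehat Q\|_2\ge\beta$ on a subinterval of $[0,\Lambda]$ of length $\Lambda/(2sM)^2$. By A3(a), this interval contains at least $\Lambda^{\alpha/2}$ eigenvalues when $\Lambda$ is large.

(c) *Small-ball estimate.* The matrix $X_k-\delta\,\Xi_{k-1}$ depends only on $\Xi_0,\dots,\Xi_{k-2}$. Since the rounded sequence is deterministic,
$$\widehat X_{k+M}=\delta\,\Xi_{k-1}\diamond\widehat Q+X',$$
with $X'$ independent of $\Xi_{k-1}$. Conditionally on $X'$, the rows of $\widehat X_{k+M}$ in the eigenbasis of $D_1$ are independent Gaussian vectors. Each row that belongs to an eigenvalue from (b) has standard deviation at least $\delta\beta=4\Lambda$ in some direction. Its norm is therefore at most $2\Lambda$ with probability at most $1/2$.

Thus (9) has probability at most $2^{-\Lambda^{\alpha/2}}$. A union bound over the choices counted in (a) completes the proof. ∎

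In case A3(a), let $\Omega$ be the event that the conclusion of Lemma 3 holds and that $\|\Xi_k\|\le\Lambda\sqrt m$ for all $k<T/h$. Chebyshev's inequality gives $\mathbb P(\Omega)\ge1-C/\Lambda$. In case A3(b), let $\Omega$ be the sure event. In both cases,

$$
\|Y_{k+1}-\widetilde Y_{k+1}\|\le\Lambda^{-3}\qquad\text{on }\Omega. \tag{10}
$$

We prove that the conclusions of Theorems 1 and 2 hold everywhere on $\Omega$.

### 4.3 The budget for accurate steps

For the rest of Section 4, consider any sequence of problems, integrators and realizations in $\Omega$, with the same constants in Assumptions 1, such that $\Lambda\to\infty$ and $h\Lambda\ge1$. Landau symbols refer to this sequence and are uniform in $k$.

The map $H$ is linear and bounded in terms of $\lambda_*$ and $s$. We can therefore fix $c_0>0$ such that

$$
\|Y-Y_0\|\le c_0\quad\Longrightarrow\quad\sigma_{\min}(H(YV_0))\ge\kappa/2 . \tag{11}
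$$

For such $Y$ we also have $\sigma_r(Y)\ge\sigma_r(YV_0)\ge\kappa/2$. Choose $t_*\in(0,T]$ with $\max\{Bt_*,2B\sqrt{t_*}\}\le c_0/2$, and set

$$
N=\lfloor t_*/h\rfloor,\qquad K_k=Y_kV_0,\qquad W_k=(\widetilde Y_{k+1}-Y_k)/h .
$$

Note that $t_*\Lambda^\alpha-1\le N\le t_*\Lambda$.

**Lemma 4 (Energy).** *For a dissipative integrator and large $\Lambda$, we have $\|Y_k-Y_0\|\le c_0$ and $\mathcal E(Y_k)\le B^2$ for $k\le N$. Moreover,*

$$
\sum_{k<N}h\|W_k\|^2\le\mathcal E(Y_0)-\mathcal E(Y_N)+o(1). \tag{12}
$$

*Proof.* For a singular value decomposition,
$$\mathcal E\Big(\sum_i\sigma_iu_iv_i^\top\Big)=\frac12\sum_i\sigma_i^2\big(u_i^\top D_1u_i+v_i^\top D_2v_i\big).$$
Truncation therefore does not increase $\mathcal E$; see also [15, Lemma 4.1]. Further, $\sqrt{\mathcal E}$ is a seminorm bounded by $\sqrt\Lambda\,\|\cdot\|$. By (10), rounding increases it by at most $\Lambda^{-5/2}$ per step.

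Suppose that $Y_0,\dots,Y_k$ lie within $c_0$ of $Y_0$, so that they have rank $r$. Put $Z_j=\widehat Y_{j+1}-Y_j$. Summing E2 and using $\mathcal E(Y_0)\le B^2/2$ gives

$$
\mathcal E(Y_{k+1})+\sum_{j\le k}h^{-1}\|Z_j\|^2\le\mathcal E(Y_0)+O(\Lambda^{-3/2})\le B^2. \tag{13}
$$

Since $Y_j$ has rank $r$, the truncation residual $R_j=\widehat Y_{j+1}-\widetilde Y_{j+1}$ satisfies $\|R_j\|\le\|Z_j\|$. Thus $h\|W_j\|\le2\|Z_j\|$. The Cauchy–Schwarz inequality yields $\|Y_{k+1}-Y_0\|\le2B\sqrt{t_*}+O(\Lambda^{-2})\le c_0$, which closes the induction.

It remains to remove the factor $2$. Let $P_1,P_2$ project onto the orthogonal complements of the column and row spaces of $\widetilde Y_{j+1}$. Then $R_j=P_1R_jP_2$. With the pseudoinverse $Y_j^+$,

$$
-P_1(hW_j)P_2=P_1Y_jY_j^+Y_jP_2=P_1(hW_j)Y_j^+(hW_j)P_2 .
$$

Since $Z_j=hW_j+R_j$ and $\|Y_j^+\|_2\le2/\kappa$, it follows that

$$
\|Z_j\|^2\ge h^2\|W_j\|^2+2\langle hW_j,R_j\rangle\ge h^2\|W_j\|^2\big(1-4\|Z_j\|/\kappa\big).
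$$

By (13), $\|Z_j\|\le B\sqrt h=o(1)$. Hence (13) implies (12). ∎

**Lemma 5 (Budget).** *Suppose that $\|Y_k-Y_0\|\le c_0$ for $k\le N$ and that $\max_{k<N}h\|W_k\|=o(1)$. Then there are polynomials $q_k(\lambda)=\sum_{j\le s}\lambda^jC_{k,j}$ with $\widetilde Y_{k+1}V_0=K_k\diamond q_k$. The block column $\Gamma_k=(C_{k,0}-I;\,C_{k,1};\,\dots;\,C_{k,s})$ satisfies*

$$
H(K_k)\Gamma_k=h\,\Pi W_kV_0,\qquad\|\Gamma_k\|\le2h\|W_k\|/\kappa . \tag{14}
$$

*With $x_k=x(\det q_k)$, there is a set $\mathcal I\subset\{0,\dots,N-1\}$ of size $N-o(N)$ such that*

$$
\frac1N\sum_{k\in\mathcal I}\log\Big(1+\frac{4x_k}{rh}\Big)\le4s\sqrt{\frac r{h\Lambda}}+o(1). \tag{15}
$$

*Proof.* By (11), $K_k$ has rank $r$ and hence the same range as $Y_k$. Property E1 therefore provides $q_k$. Applying $\Pi$ and using (11) gives (14). In particular, $\det q_k(0)=1+o(1)$.

Apply Lemma 2 to $\det q_k$ with $d=rs$ and $y=4/(rh)$. This reduces (15) to

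$$
\sum_{k\in\mathcal I}\int\log|\det q_k|\,d\omega\le o(N). \tag{16}
$$

*Case A3(a).* Put $\Psi_k=V_k^\top V_0$, so that $K_k=X_k\Psi_k$. We have $\|\Psi_k\|_2\le1$ and $\|\Psi_k^{-1}\|_2\le2\|X_k\|/\kappa=O(1)$. By (5),

$$
X_{k+1}=X_k\diamond(\Psi_kq_k\Psi_{k+1}^{-1})+\delta\,\Xi_k .
$$

The states and coefficients are $O(1)$, so Lemma 3 applies. The factors $\Psi_j$ telescope in the product. For $1\le k\le N-M$ we obtain

$$
\sum_{j=k}^{k+M-1}\int\log|\det q_j|\,d\omega\le r\log\max_{[0,\Lambda]}\|q_k\cdots q_{k+M-1}\|_2\le O(\log\Lambda)=o(M).
$$

Let $\mathcal I$ be the union of the consecutive complete windows of length $M$ in $\{1,\dots,N-1\}$. At most $M=o(N)$ indices are omitted, and (16) follows.

*Case A3(b).* Take all indices, and let $Q=q_0\cdots q_{N-1}$, so that $K_N=Q(D_1)K_0$. We may assume that $K_0$ is nonnegative and supported in $\{0,\dots,J\}$ with $J+1\le B/\Delta x$. Set $f(z)=\sum_j(K_0)_jz^j$.

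Here $\Lambda=4/\Delta x^2$, and $\lambda(\theta)$ is the symbol of $D_1$. By the condition on $m$, the nonzero Fourier coefficients of $Q(\lambda(\theta))f(e^{i\theta})$ are exactly the nonzero entries of $K_N$. The Poisson kernel is at most $(1+\rho)/(1-\rho)=\sqrt{1+\Lambda/y}$. Jensen's inequality and Parseval's identity thus give

$$
\int\log|Qf|\,d\omega\le\log\|K_N\|+\tfrac14\log(1+\Lambda/y)\le O(\log\Lambda).
$$

On the other hand, $\log|f|$ is subharmonic and $f$ has nonnegative coefficients. Hence

$$
\int\log|f(e^{i\theta})|\,d\omega\ge\log f(\rho)\ge J\log\rho+\log\|K_0\|\ge-B\sqrt y+\log\kappa .
$$

Subtracting gives $\int\log|Q|\,d\omega\le O(\log\Lambda+h^{-1/2})=o(N)$, which is (16). ∎

### 4.4 Conclusion of the proofs

*Proof of Theorem 1.* Put $e_k=Y_k-A(t_k)$. If no constants $c,\Lambda_0$ work on $\Omega$, then there is a sequence as in Section 4.3 that satisfies (6) and one of the following:

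- $\max_k\|e_k\|=o(h)$;
- the integrators are dissipative and $\max_k\|e_k\|=o(1)$.

By A1, $\|\dot A\|\le B$ and $\|\ddot A\|\le B$. In both cases the hypotheses of Lemma 5 therefore hold for large $\Lambda$. We derive a contradiction in three parts.

(a) *The discrete velocities converge.* We claim that

$$
\sum_{k<N}h\|W_k-\dot A(t_k)\|^2=o(1). \tag{17}
$$

By (10),

$$
h\big(W_k-\dot A(t_k)\big)=e_{k+1}-e_k+O(h^2+\Lambda^{-3}). \tag{18}
$$

This proves (17) in the first case.

In the second case we use an energy argument familiar from the convergence theory of gradient flows [22]. The left-hand side of (17) equals

$$
\sum_{k<N}h\|W_k\|^2-\sum_{k<N}h\|\dot A(t_k)\|^2-2\sum_{k<N}h\langle W_k-\dot A(t_k),\dot A(t_k)\rangle .
$$

The last sum is $o(1)$ by (18) and summation by parts. The middle sum equals $\mathcal E(Y_0)-\mathcal E(A(t_N))+o(1)$. By (12), the whole expression is at most $\mathcal E(A(t_N))-\mathcal E(Y_N)+o(1)$. Convexity gives $\mathcal E(Y_N)\ge\mathcal E(A(t_N))-B\|e_N\|$, and (17) follows.

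(b) *Almost every step has the correct slope.* For $t\le t_*$, the matrix $A(t)=e^{-tD_1}Y_0e^{-tD_2}$ has rank $r$. By (11) it has the same range as $K(t)=A(t)V_0$. Hence
$$\dot A(t)V_0=-D_1K(t)-K(t)\Theta(t)$$
for some $r\times r$ matrix $\Theta(t)$. With $\Gamma(t)=(-\Theta(t);-I;0;\dots;0)$, this implies
$$H(K(t))\Gamma(t)=\Pi\dot A(t)V_0,\qquad\|\Gamma(t)\|\le2B/\kappa .$$
Together with (14), we obtain

$$
H(K_k)\big(h^{-1}\Gamma_k-\Gamma(t_k)\big)=\Pi\big(W_k-\dot A(t_k)\big)V_0-H(e_kV_0)\Gamma(t_k).
$$

By (11) and (17), $C_{k,1}=-h(I+o(1))$ uniformly outside a set of $o(N)$ indices.

(c) *Contradiction.* Outside that exceptional set,

$$
x_k\ge\Big|\frac{(\det q_k)'(0)}{\det q_k(0)}\Big|=\big|\operatorname{tr}(C_{k,0}^{-1}C_{k,1})\big|=rh\,(1+o(1)).
$$

All terms in (15) are nonnegative. Passing to the limit and using (6) gives $\log5\le4/\sqrt{6.2}$. This is false, since $\log5>1.609$ and $4/\sqrt{6.2}<1.607$. ∎

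*Proof of Theorem 2.* The vector $K_k$ is parallel to $U_k$. It thus suffices to show that $\max_{k\le N}\angle(K_k,K_0)\to0$ along every sequence as in Section 4.3 with $h\Lambda\to\infty$.

Lemma 4 provides the hypotheses of Lemma 5. The right-hand side of (15) now tends to zero. Hence $x_k=o(h)$ uniformly on a set $\mathcal J$ of $N-o(N)$ indices.

Fix $\mu\ge\lambda_*$, and let $\Pi_\mu$ be the spectral projector of $D_1$ for $[0,\mu]$. For $0\le\lambda\le\mu$, the factorization of $q_k$ and (14) give

$$
\Big|\frac{q_k(\lambda)}{q_k(0)}-1\Big|\le\begin{cases}e^{\mu x_k}-1=o(h),&k\in\mathcal J,\\ C_\mu h\|W_k\|,&k\notin\mathcal J.\end{cases}
$$

We have $K_{k+1}=q_k(D_1)K_k+O(\Lambda^{-3})$, $q_k(0)=1+o(1)$ and $\|\Pi_\mu K_k\|\ge\kappa/2$. Summing the angles between consecutive vectors yields

$$
\angle(\Pi_\mu K_k,\Pi_\mu K_0)\le N\,o(h)+C_\mu'\sum_{j\notin\mathcal J}h\|W_j\|+O(N\Lambda^{-3})=o(1).
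$$

The middle term tends to zero by the Cauchy–Schwarz inequality and (12).

Finally, $\|(I-\Pi_\mu)K_k\|^2\le2\mathcal E(Y_k)/\mu\le2B^2/\mu$. Thus $\limsup\max_k\angle(K_k,K_0)\le C\mu^{-1/2}$, with $C$ independent of $\mu$. Letting $\mu\to\infty$ completes the proof. ∎

## 5 Robust error bound below the barrier

Let $\mathcal PZ=\overline U\,\overline U^\top Z\,\overline V\,\overline V^\top$, and set

$$
\mathcal T=\mathcal P\mathcal L\mathcal P,\qquad\mathcal D(\tau)=e^{-\tau\mathcal T}-e^{-\tau\mathcal L},\qquad\chi(z)=\min\{z,1/8\}.
$$

Hochbruck and Lubich [14] showed that the error of a single Lanczos approximation of the exponential begins to decay at dimension about $\sqrt{h\Lambda}$. We follow their approach through resolvents. Since we take $T/h$ steps at fixed $s$, we need a weighted estimate that also vanishes to high order on smooth components.

**Lemma 6.** *Assume (8), and let $\mathcal L^jZ\in\operatorname{range}\mathcal P$ for $0\le j\le s$. Then*

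$$
\|\mathcal D(\tau)Z\|\le e\,\|\chi(h\mathcal L)^{p+1}Z\|,\qquad0\le\tau\le h .
$$

*Proof.* Let $\nu=\lfloor(s+1)/(p+1)\rfloor\ge1$. By (8), the spectrum of $h\mathcal L$ lies in $[0,\nu^2/8]$. With the Chebyshev polynomial $\mathrm T_\nu$, define

$$
w(z)=\tfrac1{16}\big(1-\mathrm T_\nu(1-16z/\nu^2)\big)=z\prod_{j=1}^{\nu-1}(1-z/z_j).
$$

All $z_j$ are positive, and $0\le w\le\chi$ on $[0,\nu^2/8]$. For $\operatorname{Re}\zeta=1$, the product formula gives $|w(-\zeta)|\ge|\zeta|$. The polynomial $\phi(z)=(w(z)/w(-\zeta))^{p+1}$ has degree at most $s+1$ and satisfies $\phi(-\zeta)=1$. Hence
$$(\zeta+h\mathcal L)^{-1}\big(I-\phi(h\mathcal L)\big)Z$$
belongs to the complexified Galerkin space.

Consider the norm $\|X\|_\zeta^2=|\zeta|\|X\|^2+h\langle\mathcal LX,X\rangle$. In this norm the form $\langle(\zeta+h\mathcal L)X,X'\rangle$ has continuity constant $1$, and $|\langle(\zeta+h\mathcal L)X,X\rangle|\ge\|X\|_\zeta^2/\sqrt2$. Céa's lemma and the inequality $|\zeta+z|\ge(|\zeta|+z)/\sqrt2$ for $z\ge0$ give

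$$
\begin{aligned}
\|(\zeta+h\mathcal T)^{-1}Z-(\zeta+h\mathcal L)^{-1}Z\|
&\le\sqrt2\,|\zeta|^{-1/2}\,\|(\zeta+h\mathcal L)^{-1}\phi(h\mathcal L)Z\|_\zeta\\
&\le2|\zeta|^{-p-2}\,\|\chi(h\mathcal L)^{p+1}Z\| .
\end{aligned}
$$

The difference on the left is the Laplace transform of $\sigma\mapsto\mathcal D(\sigma h)Z$. Inverting it along $\operatorname{Re}\zeta=1$, where $\int|\zeta|^{-p-2}|d\zeta|\le\pi$, proves the claim. ∎

*Proof of Theorem 3.* Write $e_k=Y_k-A(t_k)$ and $E_k=\max_{j\le k}\|e_j\|$. The proof has three parts.

(a) *Approximation of the nonlinearity.* As in exponential Adams methods [11], let $\hat g$ be the polynomial of degree at most $p-1$ that interpolates $P(Y_j)G_j$ at $t_j$ for $j=k-p+1,\dots,k$. If $G=0$, put $\hat g=0$. By B1–B3,

$$
\|\hat g(t)-g(t)\|\le C(h^p+\varepsilon+E_k),\qquad t_k\le t\le t_{k+1}. \tag{19}
$$

We have $\mathcal L^jZ=\sum_i\binom jiD_1^iZD_2^{j-i}$. Condition (7) therefore shows that Lemma 6 applies to $Z=Y_k$ and to $Z=\hat g(t)$.

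(b) *Local error.* Let $Y(t)=\overline U\,\overline S(t)\overline V^\top$ and $\Delta(t)=Y(t)-A(t)-e^{-(t-t_k)\mathcal L}e_k$. Variation of constants gives

$$
\begin{aligned}
\Delta(t)={}&\mathcal D(t-t_k)Y_k+\int_{t_k}^t\mathcal D(t-\sigma)\hat g(\sigma)\,d\sigma\\
&+\int_{t_k}^te^{-(t-\sigma)\mathcal T}\mathcal P\big(G(\sigma,Y(\sigma))-\hat g(\sigma)\big)\,d\sigma+\int_{t_k}^te^{-(t-\sigma)\mathcal L}\big(\hat g(\sigma)-g(\sigma)\big)\,d\sigma .
\end{aligned}
$$

Since $\chi(z)^{p+1}\le\min\{z^{p+1},z^p,\chi(z)^2\}$, Lemma 6 and B3 imply

$$
\|\mathcal D(\tau)Y_k\|\le eBh^{p+1}+e\|\chi(h\mathcal L)^2e_k\|,\qquad\|\mathcal D(\tau)\hat g\|\le eBh^p+e\|\hat g-g\| .
$$

Both semigroups are contractive, and
$$\|G(\sigma,Y(\sigma))-\hat g(\sigma)\|\le L\|\Delta(\sigma)\|+L\|e_k\|+\|g(\sigma)-\hat g(\sigma)\|.$$
Insert (19) and apply Gronwall's inequality, using $e^{hL}\le e^{1/2}$. For $d_{k+1}:=e_{k+1}-e^{-h\mathcal L}e_k$ this yields

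$$
\|d_{k+1}\|\le e^{3/2}\|\chi(h\mathcal L)^2e_k\|+Ch(h^p+\varepsilon+E_k)+\vartheta . \tag{20}
$$

(c) *Error propagation.* The first term in (20) carries no factor $h$, so we absorb it by parabolic smoothing. The function $\psi(x)=\sup_{z\ge0}\chi(z)^2e^{-xz}$ is decreasing. It equals $e^{-x/8}/64$ for $0\le x\le16$ and $4e^{-2}x^{-2}$ for $x\ge16$. In the operator norm, therefore,

$$
\sum_{j\ge0}\|\chi(h\mathcal L)^2e^{-jh\mathcal L}\|_{\rm op}\le\psi(0)+\int_0^\infty\psi(x)\,dx=\frac1{64}+\frac{1+e^{-2}}8<\frac16 . \tag{21}
$$

Put $d_{k_0}=e_{k_0}$ and $b_k=\delta_0+\sum_{j=k_0+1}^k\|d_j\|$. From $e_k=\sum_{j=k_0}^ke^{-(k-j)h\mathcal L}d_j$ and (21) we obtain

$$
E_k\le b_k,\qquad\sum_{j=k_0}^k\|\chi(h\mathcal L)^2e_j\|\le\tfrac16b_k\le\tfrac16b_{k+1}.
$$

Since $e^{3/2}/6<3/4$, summing (20) gives

$$
\tfrac14b_{k+1}\le\delta_0+CT(h^p+\varepsilon)+(k+1)\vartheta+Ch\sum_{j=k_0}^kb_j .
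$$

The discrete Gronwall inequality completes the proof. ∎

## 6 Summary and conclusion

For fixed rank, we have determined up to a constant factor how much stiffness the Galerkin step of an explicit-basis integrator can absorb. With block Krylov bases of degree $s$, an exact $S$-step and a smooth solution, order $p\le s$ holds for $h\Lambda\le c_ps^2$. Under Assumptions 1, no dissipative explicit-basis integrator converges for $h\Lambda\ge6.2\,rs^2$. Beyond this threshold the computed solution remains bounded and dissipates energy up to rounding, so the failure does not show up as a blow-up. A mesh-independent step size thus requires a degree $s$ that grows with $\Lambda$, or basis information from outside E1, such as implicit $K$- and $L$-steps.

The barrier has limits. It concerns the homogeneous equation with data whose rank equals the approximation rank. It does not contradict the experiment in [13], which uses a single grid, a forcing term and spare basis columns. On a fixed domain with $h\ll\Delta x$, our proof needs the perturbations in (5), and the corresponding statement in exact arithmetic remains open. We also do not know the optimal constant in (6), or whether the factor $r$ is necessary for generic data.
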